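# Sample Average Approximation with Bounded Multipliers for Monotone Stochastic Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies solvable stochastic variational inequalities in $\Re^n$ whose sample mappings are continuous, monotone and pointwise integrable. We split the sample into blocks, couple the block problems through bounded multipliers, and add a small random tilt. Suppose that $m$ observations estimate the mean mapping with error below $\varepsilon/8$, with probability $31/32$, at each single point of residual at most $\varepsilon$. Then $O(m(n+\ln(1/\delta)))$ observations produce a point of residual at most $\varepsilon$ with probability $1-\delta$. No compactness, strong monotonicity, Lipschitz constant or integrable envelope is needed. If the noise has bounded $p$th moments at those points, $1<p\le2$, then $N$ observations give a regularized gap of order $((n+\ln(1/\delta))/N)^{2-2/p}$. On feasible sets containing a large enough ball, no method has a better worst-case order. Ordinary sample average approximation, with or without a tilt, satisfies no such bound even in the plane.

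**Key words** Convergence rate, gap function, monotone mapping, sample average approximation method, stochastic variational inequality.

## 1 Introduction

When the data of an equilibrium model are random, its defining mapping is an expectation that is usually known only through a sample. Let $S\subset\Re^n$ be closed and convex, let $F:S\times\Omega\to\Re^n$, and put $f(x)=\mathrm E[F(x,\omega)]$. We seek $x^*\in S$ with

$$\langle f(x^*),x-x^*\rangle\ge0,\qquad\forall x\in S.\tag{1}$$

For $\alpha>0$, the regularized gap function of Fukushima [1] is

$$g(x)=\max_{y\in S}\Big\{\langle f(x),x-y\rangle-\frac\alpha2\|x-y\|_2^2\Big\}.\tag{2}$$

It is nonnegative on $S$ and vanishes there exactly at the solutions of (1). Its matrix-weighted version reduces to (2) by a linear change of variables.

Following the reformulation of Jiang and Xu [2], Wang, Lin, Gao and Ali [3] studied the sample average approximation (SAA) of $\min_Sg$. They assume that $S$ is compact, that $F(\cdot,\omega)$ is continuous, and that the envelope $\sup_{x\in S}\|F(x,\omega)\|_2$ is integrable. Their concluding result [3, Theorem 6] also assumes that $F(\cdot,\omega)$ has a nonnegative modulus of monotonicity with positive mean. It states that the SAA solutions converge almost surely, and gives no rate.

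Most known rates require quantitative regularity. Xu [4] obtains exponential convergence under calmness and exponential moment conditions, and Ji, Lan and Zhu [5] bound residuals for Lipschitz mappings. For convex minimization, Foster et al. [6] removed smoothness in dimension one and left higher dimensions open. There, uniform laws of large numbers for subdifferentials fail [7].

The closest work is that of Areces, Duchi and Sommers [8, 9]. In [9] they show that a randomly tilted SAA has expected residual $O(b\sqrt{n/N})$ when every sample operator is monotone and bounded by $b$. They point to integrability as the obstacle to unbounded operators, and their lower bound is logarithmic in the dimension.

We obtain the following results for continuous monotone sample mappings.

- For a modified SAA, solving (1) costs $O(n)$ times as many observations as estimating $f$ at one approximate solution. This holds in every norm (Theorem 1).
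- The uniform bound $b$ of [9] can therefore be replaced by the largest standard deviation at approximate solutions. Infinite variance is allowed at a slower rate (Theorem 2).
- Under weaker hypotheses than those of [3, Theorem 6], the modified method satisfies the same conclusion, with an error bound (Theorem 3).
- The rates of Theorem 2 are optimal up to a constant when $S$ contains a large enough ball (Theorem 4). Neither the method of [3] nor that of [9] has any rate under a variance bound alone (Example 1).

The random tilt, and its analysis through the area formula and the low degree of a Jacobian determinant, come from [9]. Blocking comes from median-of-means estimation; see [10]. The truncation in Section 2 is the bounded approximant of Fitzpatrick and Phelps [11]. Our new step is to use this truncation to test every inaccurate point against one nonrandom approximate solution, which removes the need for an envelope. The lower bound draws on the interior point problem [12], its Ramsey-theoretic treatment [13], and the idea of using up observations in successive rounds [14].

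Section 2 collects the preliminary results. Section 3 gives the method and its convergence. Section 4 proves the lower bound, and Section 5 contains the example.

## 2 The Function $g(x)$ and Truncated Mappings

We assume the following throughout.

A1) The set $S$ is closed and convex, and (1) has a solution $x^*$.

A2) The mapping $F(\cdot,\omega)$ is continuous and monotone on $S$ for almost every $\omega$, and $F(x,\cdot)$ is integrable for every $x\in S$.

Let $\|\cdot\|$ be any norm, $\|\cdot\|_*$ its dual, and $B(c)=\{v:\|v\|\le c\}$. Write $\mathcal N_S$ for the normal cone, which is empty outside $S$. Define

$$A=f+\mathcal N_S,\qquad r(x)=\inf\{\|v\|:v\in A(x)\},\qquad \Gamma_\varepsilon=\{x:r(x)\le\varepsilon\}\subset S.$$

We call $r$ the residual.

We use standard facts about maximal monotone operators on $\Re^n$ [15, Chapter 12]. Such an operator has a closed graph and a maximal monotone inverse, and it is surjective if its domain is bounded. The sum of two is maximal monotone if the domain of one meets the interior of the domain of the other. Both the operator and its inverse have at most one value at Lebesgue-almost every point.

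**Lemma 1** *The operator $A$ is maximal monotone and $\Gamma_\varepsilon$ is closed. For the Euclidean norm, $g(x)\le r(x)^2/(2\alpha)$ on $S$.*

*Proof* Monotonicity is clear. Let $(x,v)$ be monotonically related to the graph of $A$, and let $\bar x$ be the Euclidean projection of $x$ on $S$. Testing against $f(\bar x)+t(x-\bar x)\in A(\bar x)$ and letting $t\to\infty$ gives $x\in S$.

For $y\in S$ and $0<t\le1$ we then have $\langle f(x+t(y-x))-v,y-x\rangle\ge0$. The function $t\mapsto\langle F(x+t(y-x),\omega),y-x\rangle$ is continuous and lies between its integrable values at $0$ and $1$. Dominated convergence gives $\langle f(x)-v,y-x\rangle\ge0$, so $v\in A(x)$. This proves maximality, and $\Gamma_\varepsilon=A^{-1}(B(\varepsilon))$ is closed because $B(\varepsilon)$ is compact.

Finally, $\langle f(x),x-y\rangle\le\langle v,x-y\rangle$ for $v\in A(x)$ and $y\in S$. Substitution in (2) gives the last claim. ∎

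The same proof applies with a sample average in place of $f$.

**Lemma 2** *Let $P$ be maximal monotone, with range meeting the interior of $B(c)$. Then $P^{[c]}=(P^{-1}+\mathcal N_{B(c)})^{-1}$ is maximal monotone with domain $\Re^n$. Moreover, $v\in P^{[c]}(x)$ if and only if there is $y$ with*

$$v\in P(y)\cap B(c),\qquad\langle v,x-y\rangle=c\|x-y\|_*.\tag{3}$$

*In particular, $P(y)\cap B(c)\subset P^{[c]}(y)$.*

*Proof* The sum $P^{-1}+\mathcal N_{B(c)}$ is maximal monotone with bounded domain, so it is surjective. For $v\in B(c)$, the equality in (3) says that $x-y\in\mathcal N_{B(c)}(v)$. ∎

The next lemma shows that weighting by a determinant cannot make a large deviation likely.

**Lemma 3** *Let $X_0$ be a fixed $n\times n$ matrix and $X_1,\dots,X_K$ bounded random ones, all with positive semidefinite symmetric part. Let $E_1,\dots,E_K$ be events of probability at most $1/32$ such that the pairs $(X_j,\mathbf 1_{E_j})$ are independent. Let $D$ be the event that more than $K/8$ of the $E_j$ occur, and put $\Delta=\det\sum_{j=0}^KX_j$. Then $\Delta\ge0$ and*

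$$\Pr(D)\le e^{-K/13},\qquad \mathrm E[\Delta\mathbf 1_D]\le e^{5n-K/26}\,\mathrm E[\Delta].$$

*Proof* The matrix $tI+\sum_j X_j$ is nonsingular for all $t>0$, so $\Delta\ge0$.

Using auxiliary randomness, independently for each $j$, choose $s_j$ uniform on $\{-1,1\}^5$ so that $s_j=(1,\dots,1)$ whenever $E_j$ occurs. Let $D'\supset D$ be the event that more than $K/8$ of the $s_j$ equal $(1,\dots,1)$. Markov's inequality gives

$$\Pr(D')\le4^{-K/8}(1+3/32)^K\le e^{-K/13}.$$

By multilinearity, $\Delta$ is a sum of terms each involving at most $n$ of the matrices. Hence $Q=\mathrm E[\Delta\mid s_1,\dots,s_K]$ is a nonnegative polynomial of degree at most $5n$ in independent uniform signs. Any polynomial of degree at most $d$ in such signs satisfies $(\mathrm EQ^2)^{1/2}\le e^d\,\mathrm E|Q|$ [16, Theorem 9.22]. By Cauchy–Schwarz,

$$\mathrm E[\Delta\mathbf 1_D]\le\mathrm E[Q\mathbf 1_{D'}]\le e^{5n}\,\mathrm E[\Delta]\,e^{-K/26}.\qquad∎$$

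## 3 SAA Method with Bounded Multipliers and Its Convergence

Fix $\varepsilon>0$ and positive integers $m$ and $K$.

**Step 1** Divide $mK$ independent observations into $K$ blocks of size $m$. Let $f^j$ be the average of $F(\cdot,\omega)$ over block $j$, and put $A_j=f^j+\mathcal N_S$.

**Step 2** Let $J$ be the set of blocks for which the range of $A_j$ meets the interior of $B(9\varepsilon/8)$. If $S$ is compact, $J$ contains every block.

**Step 3** Draw $z$ uniformly from $B(\varepsilon/8)$, independently of the sample.

**Step 4** Find $\hat x\in\Re^n$, $v_0\in B(7\varepsilon/16)$, and $y_j\in S$, $v_j\in B(9\varepsilon/8)$ for $j\in J$, such that

$$\begin{aligned}
&\langle f^j(y_j)-v_j,\,y-y_j\rangle\ge0&&\forall y\in S,\\
&\langle y_j-\hat x,\,v-v_j\rangle\ge0&&\forall v\in B(9\varepsilon/8),\\
&\langle-\hat x,\,v-v_0\rangle\ge0&&\forall v\in B(7\varepsilon/16),\\
&v_0+\frac1K\sum_{j\in J}v_j=z.
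\end{aligned}\tag{4}$$

The coupling in (4) is skew-symmetric after the first two lines are divided by $K$. So (4) is one monotone variational inequality, with its own regularized gap reformulation.

If all blocks are kept, the multipliers $v_j$ are unrestricted, and $v_0$ and $z$ are removed, then $y_j=\hat x$ and we recover ordinary SAA. The bound on $v_j$ limits the influence of each block, and $v_0$ supplies coercivity.

**Theorem 1** *Assume* A1)–A2) *and*

$$\Pr\{\|f^1(y)-f(y)\|\ge\varepsilon/8\}\le1/32\qquad\text{for each }y\in\Gamma_\varepsilon.\tag{5}$$

*Then, with probability at least $1-e^{8n-K/26}$, problem* (4) *is solvable, its component $\hat x$ is unique, $\hat x\in S$, and $r(\hat x)\le\varepsilon$.*

*Proof* Put $V_j=A_j^{[9\varepsilon/8]}$ for $j\in J$, and $V_j=0$ for the other blocks. Define

$$V_0=\frac{7\varepsilon}{16}\,\partial\|\cdot\|_*,\qquad V=V_0+\frac1K\sum_{j=1}^KV_j.$$

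Each $V_j$ with $j\ge1$ depends only on block $j$. The operator $V$ is maximal monotone, with domain $\Re^n$ and values in $B(25\varepsilon/16)$. Problem (4) says that $z\in V(\hat x)$.

Call block $j$ *good at $y$* if $\|f^j(y)-f(y)\|<\varepsilon/8$, and *bad at $y$* otherwise. If $v\in A(y)\cap B(\varepsilon)$ and block $j$ is good at $y$, then $j\in J$ and Lemma 2 gives

$$w_j:=v+f^j(y)-f(y)\in V_j(y).\tag{6}$$

For $0<\eta\le1$, let $V_j^\eta$ and $V^\eta$ be the convolutions of $V_j$ and $V$ with a smooth probability density supported in $\{\|\cdot\|_*\le\eta\}$. These mappings are smooth and monotone, and they obey the same norm bounds. For fixed $\eta$, their derivatives are bounded by a nonrandom constant.

*(i) Solvability.* Let $E_0$ be the event that at most $K/8$ blocks are bad at $x^*$. By (5) and Lemma 3, $\Pr(E_0)\ge1-e^{-K/13}$.

On $E_0$, (6) with $v=0$ shows that $K^{-1}\sum_{j\ge1}V_j(x^*)$ has an element of norm at most $\frac78\cdot\frac\varepsilon8+\frac18\cdot\frac{9\varepsilon}8=\frac\varepsilon4$. Monotonicity and boundedness then give

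$$\langle V^\eta(x)-z,x\rangle\ge\Big(\frac7{16}-\frac14-\frac18\Big)\varepsilon\|x\|_*-C=\frac{\varepsilon}{16}\|x\|_*-C,$$

where $C$ does not depend on $x$ or $\eta$. By Brouwer's theorem, $V^\eta(x_\eta)=z$ has a solution, and these solutions are bounded uniformly in $\eta$.

For $v'\in V(x')$, monotonicity gives $\langle z-v',x_\eta-x'\rangle\ge-4\varepsilon\eta$. By maximality, every cluster point of $x_\eta$ as $\eta\to0$ lies in $V^{-1}(z)$. Since $z$ has a density, this set almost surely has at most one point. Thus, almost surely on $E_0$, the point $\hat x$ exists, is unique, and equals $\lim_{\eta\to0}x_\eta$.

*(ii) One test point for each inaccurate point.* For $t>0$, let $U_t$ be the open set of points at $\|\cdot\|_*$-distance greater than $t$ from $\Gamma_\varepsilon$. Fix $x\in U_t$ and $\eta\le t/100$.

Since $0\in A(x^*)$, Lemma 2 applies to the true operator $A$ with $c=\varepsilon$. It supplies nonrandom $y$ and $v$ with

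$$v\in A(y)\cap B(\varepsilon),\qquad\langle v,x-y\rangle=\varepsilon\|x-y\|_*.$$

Then $y\in\Gamma_\varepsilon$, so $\|x-y\|_*>t$. Put $u=(x-y)/\|x-y\|_*$.

Suppose that block $j$ is good at $y$. If $\|x'-x\|_*\le\eta$ and $v'\in V_j(x')$, then (6) gives $\langle v'-w_j,x'-y\rangle\ge0$. Hence $\langle v'-w_j,u\rangle\ge-\frac{9\varepsilon}4\cdot\frac\eta t$. Averaging over $x'$ yields

$$\langle V_j^\eta(x),u\rangle\ge\frac{7\varepsilon}8-\frac{9\varepsilon}{400}.$$

For a bad block, the left side is at least $-9\varepsilon/8$. Therefore, if at most $K/8$ blocks are bad at $y$,

$$\langle V^\eta(x),u\rangle\ge\Big(\frac78-\frac14-\frac9{400}-\frac7{16}\Big)\varepsilon>\frac\varepsilon8.$$

So $V^\eta(x)\in B(\varepsilon/8)$ forces more than $K/8$ blocks to be bad at $y$. Write $\Delta(x)=\det\nabla V^\eta(x)$. By (5) and Lemma 3,

$$\mathrm E\big[\Delta(x)\mathbf 1\{V^\eta(x)\in B(\varepsilon/8)\}\big]\le e^{5n-K/26}\,\mathrm E[\Delta(x)],\qquad x\in U_t.\tag{7}$$

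*(iii) Integration.* Almost every point has at most one preimage under $V^\eta$. The area formula therefore gives $\int_{\Re^n}\Delta(x)\,dx\le\operatorname{vol}B(25\varepsilon/16)$. Using the area formula again, together with (7), we obtain

$$\Pr\{z\in V^\eta(U_t)\}\le\frac{\int_{U_t}\mathrm E[\Delta(x)\mathbf 1\{V^\eta(x)\in B(\varepsilon/8)\}]\,dx}{\operatorname{vol}B(\varepsilon/8)}\le12.5^n\,e^{5n-K/26}.$$

On $E_0$, if $\hat x\in U_t$, then $z\in V^\eta(U_t)$ for all small $\eta$. By Fatou's lemma, the same bound holds for $\Pr(E_0\cap\{\hat x\in U_t\})$.

Since $\Gamma_\varepsilon$ is closed, $U_t$ increases to its complement as $t\downarrow0$. The total failure probability is thus at most

$$e^{-K/13}+12.5^ne^{5n-K/26}\le e^{8n-K/26}.\qquad∎$$

Condition (5) concerns one point at a time and involves no uniform deviation of $f^1$ from $f$. From now on the norm is Euclidean.

**Theorem 2** *Assume* A1)–A2). *Let $1<p\le2$, $\sigma>0$, $0<\delta<1$, $K=\lceil26(8n+\ln(1/\delta))\rceil$ and $N\ge K$. Put*

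$$m=\lfloor N/K\rfloor,\qquad\varepsilon=512\,\sigma\,(2K/N)^{1-1/p}.$$

*Suppose that $\mathrm E\|F(y,\omega)-f(y)\|^p\le\sigma^p$ for each $y\in\Gamma_\varepsilon$. Then, with probability at least $1-\delta$, the method returns $\hat x\in S$ with $r(\hat x)\le\varepsilon$ and*

$$g(\hat x)\le C\,\frac{\sigma^2}\alpha\Big(\frac{n+\ln(1/\delta)}N\Big)^{2-2/p},\tag{8}$$

*where $C$ is an absolute constant.*

*Proof* Fix $y\in\Gamma_\varepsilon$ and put $\xi_i=F(y,\omega^i)-f(y)$. Symmetrization and $p\le2$ give

$$\mathrm E\Big\|\sum_{i=1}^m\xi_i\Big\|^p\le2^p\,\mathrm E\Big(\sum_{i=1}^m\|\xi_i\|^2\Big)^{p/2}\le2^pm\sigma^p.$$

Since $m\ge N/(2K)$, we get $\mathrm E\|f^1(y)-f(y)\|\le2\sigma m^{1/p-1}\le\varepsilon/256$. Markov's inequality gives (5). Now apply Theorem 1 and Lemma 1. ∎

Almost sure convergence needs no moment beyond the first. Write $f_m$ for an average over $m$ observations.

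**Theorem 3** *Assume* A1)–A2). *Suppose that, for some $\varepsilon_0>0$, the family $\{F(y,\cdot)-f(y):y\in\Gamma_{\varepsilon_0}\}$ is uniformly integrable. Then*

$$a_m:=\sup_{y\in\Gamma_{\varepsilon_0}}\mathrm E\|f_m(y)-f(y)\|\to0.$$

*Run the method with $K_N=\lceil26(8n+2\ln N)\rceil$, $m_N=\lfloor N/K_N\rfloor$, and positive $\varepsilon_N\to0$ satisfying $\varepsilon_N\ge256a_{m_N}$. With probability* 1, *the output $x_N$ exists for all large $N$ and the following hold:*

1) *$g(x_N)\le\varepsilon_N^2/(2\alpha)$ for all large $N$;*

2) *every cluster point of $\{x_N\}$ solves* (1);

3) *if $f$ is strongly monotone with modulus $\mu$, then $\|x_N-x^*\|\le\varepsilon_N/\mu$ for all large $N$.*

*Proof* Splitting the noise $\xi_y=F(y,\omega)-f(y)$ at level $c$ gives

$$a_m\le c/\sqrt m+2\sup_{y\in\Gamma_{\varepsilon_0}}\mathrm E\big[\|\xi_y\|\mathbf 1\{\|\xi_y\|>c\}\big].$$

Hence $a_m\to0$. For large $N$, Markov's inequality gives (5), so the conclusion of Theorem 1 fails with probability at most $N^{-2}$. By the Borel–Cantelli lemma, almost surely $r(x_N)\le\varepsilon_N$ for all large $N$.

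Claim 1) follows from Lemma 1, and claim 2) from the closed graph of $A$. For 3), use $\mu\|x-x^*\|^2\le\langle v,x-x^*\rangle$ for $v\in A(x)$. ∎

The hypotheses of [3, Theorem 6] imply all the assumptions on $S$ and $F$ in Theorem 3, including that of 3).

## 4 Optimality of the Rate

We construct problems in which making one coordinate of $f$ small renders one observation useless for all later coordinates. Two combinatorial lemmas are needed.

Let $M>2(n+1)$ and $[M]=\{1,\dots,M\}$. A *letter* is a partition of $[M]$ with a class, called its *core*, that omits at most $n+1$ elements. For $i\in[M]$, let $\Sigma_i$ be the set of letters whose core omits $i$. Let $\Sigma_0=\Sigma_{M+1}$ be the set of all letters.

A *layout* is a word together with a factorization

$$R_0\,L_1R_1\,L_2R_2\cdots L_MR_M\,L_{M+1},$$

where $L_i$ and $R_i$ are nonempty words over $\Sigma_i$. For $i\in[M]$, *zone $i$* consists of the positions in $L_iR_i$, and *mark $i$* is the cut between $L_i$ and $R_i$. For $T\subset[M]$, the *$T$-view* consists of the word with every letter restricted to $T$, together with the locations of the marks $i\in T$.

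**Lemma 4** *For every $\beta>0$ there is a random layout, taking finitely many values, with the following property. If $|T|\le n$, any rule that selects a position from the $T$-view hits a zone with index outside $T$ with probability at most $\beta$.*

*Proof* A randomized rule assigns to each view a probability vector on its positions. The families of rules, one rule for each $T$, form a compact convex product of simplices. For a fixed layout, the sum over $T$ of the hitting probabilities is continuous and affine on this product.

It suffices to show that, for each family, this sum has infimum zero over layouts. Indeed, compactness then gives finitely many layouts over which the minimum is always below $\beta$. The minimax theorem supplies the required mixture of them.

We use the following facts [17, Chapters 1, 2 and 4]. The ultrafilters on a discrete semigroup form a semigroup in which

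$$\lim_{w\to\mathfrak a\mathfrak b}\varphi(w)=\lim_{u\to\mathfrak a}\lim_{v\to\mathfrak b}\varphi(uv)$$

for bounded $\varphi$. This semigroup has a smallest ideal, which is the union of the minimal left ideals and also of the minimal right ideals. A minimal right ideal and a minimal left ideal intersect in a group. A surjective homomorphism of discrete semigroups induces one of the ultrafilter semigroups, and the latter maps the smallest ideal onto the smallest ideal.

Choose $\mathfrak u_i$ in the smallest ideal for the semigroup of nonempty words over $\Sigma_i$. Take the iterated limit over layouts, with $L_i,R_i\to\mathfrak u_i$ and the leftmost word outermost. Fix $T$ and consecutive elements $i<i'$ of $T\cup\{0,M+1\}$ with $i'>i+1$. By linearity, it is enough to show that the probability of hitting $L_{i+1}\cdots R_{i'-1}$ has limit zero.

Freeze the words to the left of $R_i$ and take the limits in the words to the right of $L_{i'}$. For each value $W$ of the restriction of $R_i\cdots L_{i'}$ to $T$, this leaves a measure $\nu_W$ of mass at most one on the positions of $W$. The remaining limit is

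$$\gamma=\lim_{R\to\mathfrak r}\lim_{X\to\mathfrak x}\lim_{L\to\mathfrak l}\nu_{RXL}(\text{positions of }X).$$

Here $\mathfrak r$, $\mathfrak l$ and $\mathfrak x$ are the images under restriction of $\mathfrak u_i$, $\mathfrak u_{i'}$ and the product of the intervening ultrafilters.

Every partition of $T$ is the restriction of a letter in each $\Sigma_j$, because a core may omit $T\cup\{j\}$. So $\mathfrak r$ and $\mathfrak l$ lie in the smallest ideal. The element $\mathfrak z=\mathfrak{rxl}$ belongs to the group where the minimal right ideal containing $\mathfrak r$ meets the minimal left ideal containing $\mathfrak l$. The identity $\mathfrak e$ of this group satisfies $\mathfrak{er}=\mathfrak r$ and $\mathfrak{le}=\mathfrak l$. With $\mathfrak y=\mathfrak l\mathfrak z^{-1}\mathfrak r$, we therefore have

$$\mathfrak{rxy}=\mathfrak r,\qquad\mathfrak{yxl}=\mathfrak l.$$

In a word $RX_1Y_1X_2\cdots Y_{k-1}X_kL$, the masses of $X_1,\dots,X_k$ sum to at most one. Take iterated limits with $R\to\mathfrak r$, $X_a\to\mathfrak x$, $Y_a\to\mathfrak y$ and $L\to\mathfrak l$. By the two identities, each mass tends to $\gamma$. Hence $k\gamma\le1$ for all $k$, and $\gamma=0$. ∎

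Write $y_{<k}=(y_1,\dots,y_{k-1})$.

**Lemma 5** *There are $M$, $h\in(0,1/2]$, and a random family $\Theta$ of continuous functions*

$$\Theta_{k,i}:[-1,1]^{k-1}\to[-1/2,1/2],\qquad k\in[n],\ i\in[M],$$

*taking finitely many values, with the following property. Let $|T|\le n$, and let $y\in[-1,1]^n$ be computed from $(\Theta_{k,i})_{k\in[n],i\in T}$ and independent randomness. With probability at least $3/4$, at least $n-|T|$ indices $k$ are one-sided. Here $k$ is called one-sided if, apart from at most $M/100$ indices $i$, the numbers $y_k-\Theta_{k,i}(y_{<k})$ are all at least $h$ or all at most $-h$.*

*Proof* *(i) Construction.* Put $b_1=0$, $b_{k+1}=5^n(b_k+3n+3)$ and $M=100\cdot3^nb_{n+1}$. For $k\le n+1$ we construct a nonrandom grid

$$G_k=(\gamma_k\mathbb Z)^{k-1}\cap[-1,1]^{k-1},\qquad 1/\gamma_k\in\mathbb N.$$

At each $v\in G_k$ we construct a partition of $[M]$ with a class $C_v$ omitting at most $b_k$ elements. Start with $\gamma_1=1$ and the one-class partition at the single point of $G_1$.

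Given level $k\le n$, take the law in Lemma 4 with $\beta=1/(4n|G_k|)$. Let $1/(2h_k)$ be the greatest word length in its support. Give each class at each $v\in G_k$ an independent layout with this law. Place its $c$th letter on $((c-1)h_k,ch_k]$, so that zones become intervals and marks become points of $(0,1/2)$.

Let $Z_v$ be the layout of $C_v$, and let $t_{v,i}$ be mark $i$ in the layout of the class containing $i$. Define

$$\Theta_{k,i}(y_{<k})=\max_{v\in G_k}\Big\{t_{v,i}-\frac{\|y_{<k}-v\|_\infty}{\gamma_k}\Big\},\qquad\rho_v(y)=y_k+\frac{\|y_{<k}-v\|_\infty}{\gamma_k}.$$

Let $G_k(y)$ be the set of grid points within $\ell_\infty$-distance $\gamma_k$ of $y_{<k}$. Some grid point is within $\gamma_k/2$, so $|\Theta_{k,i}|\le1/2$ and

$$y_k-\Theta_{k,i}(y_{<k})=\min_{v\in G_k(y)}\{\rho_v(y)-t_{v,i}\}.\tag{9}$$

Choose $\gamma_{k+1}\le\gamma_kh_k/2$. At $w\in G_{k+1}$, put $i$ and $j$ in one class if both of the following hold for every $v\in G_k$ with $\|w_{<k}-v\|_\infty\le2\gamma_k$:

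- They share a class at $v$.
- In the layout of that class, they share a class in each letter whose interval meets $[\rho_v(w)-h_k,\rho_v(w)+h_k]$.

At most $5^n$ points $v$, and three letters of each $Z_v$, are involved. So some class $C_w$ omits at most $b_{k+1}$ elements.

If $w\in G_{k+1}(y)$ and $v\in G_k(y)$, then $v$ is involved in this definition and $|\rho_v(w)-\rho_v(y)|\le h_k$. Since $|C_w|>M/2$, it follows that

$$C_w\subset C_v,\qquad\text{and}\qquad i\notin C_w\ \text{ if }\rho_v(y)\text{ lies in zone }i\text{ of }Z_v.\tag{10}$$

*(ii) What the rule sees.* Fix $T$ and order $[M]$ with $T$ first. Generate independent layouts indexed by the pairs $(v,j)$, $j\in[M]$, and let each class use that of its first member. This does not change the law of $\Theta$.

Fix $k\le n$ and $v\in G_k$. Condition on the earlier levels, which determine $C_v$. Then condition on all layouts other than $Z_v$, and on the rule's randomness.

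The $(T\cap C_v)$-view of $Z_v$ now determines the level-$k$ marks of all members of $T$. It also determines the restrictions to $T$ of the partitions at level $k+1$. These restrictions identify the layouts that members of $T$ use at level $k+1$, because the first member of any class meeting $T$ lies in $T$. By induction, this view determines all the data given to the rule.

Lemma 4 and a union bound therefore give an event of probability at least $3/4$ on which, for all $k\le n$ and $v\in G_k$,

$$\rho_v(y)\text{ lies in zone }i\text{ of }Z_v\quad\Longrightarrow\quad i\in T\cap C_v.\tag{11}$$

*(iii) Counting.* Work on this event and put $T_k=T\cap\bigcup_{v\in G_k(y)}C_v$. By (10), $T_{k+1}\subset T_k$. If $\rho_v(y)$ lies in a zone of $Z_v$ for some $v\in G_k(y)$, then (10) and (11) make this inclusion strict. That happens for at most $|T|$ indices $k$.

For every other $k$ and each $v\in G_k(y)$, the number $\rho_v(y)$ lies on one side of all marks of $Z_v$, at distance at least $h_k$. The set $\bigcap_{v\in G_k(y)}C_v$ omits at most $3^nb_k\le M/100$ elements. By (9), $k$ is one-sided with $h=\min_kh_k$. ∎

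**Theorem 4** *Let $1<p\le2$, $\sigma>0$, $0<\delta\le1/2$ and $N\ge n+\ln(1/\delta)$. Let the closed convex set $S$ contain $B(\sigma/\alpha)$. There are a finite set $\Omega$ and a mapping $F$, with each $F(\cdot,\omega)$ the gradient of a smooth $\alpha$-strongly convex function, for which the following holds. For every randomized rule computing $\hat x\in S$ from $N$ independent observations, some law of $\omega$ satisfies $\mathrm E\sup_x\|F(x,\omega)-f(x)\|^p\le\sigma^p$ and*

$$\Pr\Big\{g(\hat x)\ge\frac{\sigma^2}{864\,\alpha}\Big(\frac{n+\ln(1/\delta)}N\Big)^{2-2/p}\Big\}>\delta.$$

*Proof* Put $q=(n+\ln(1/\delta))/(16N)$ and $s=\sigma q^{1-1/p}/3$. Take $M$, $h$ and $\Theta$ from Lemma 5. For each possible function $\Theta_{k,i}$, fix a polynomial $\theta_{k,i}$ uniformly within $h/2$ of $\operatorname{artanh}\Theta_{k,i}$. Then $|\theta_{k,i}|<1$ on the cube.

*(i) Convex potentials.* Let $H=\ln\cosh$ and $y_k=\tanh u_k$. We have $y_k'=H''(u_k)\le1$ and $|y_k''|\le2H''(u_k)$. So there is $C\ge1$ such that all the finitely many functions $u\mapsto\theta_{k,i}(y_{<k})$ satisfy

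$$|\partial\theta_{k,i}/\partial u_j|\le C,\qquad|\langle\xi,\nabla_u^2\theta_{k,i}\,\xi\rangle|\le C\sum_{j<k}H''(u_j)\xi_j^2.$$

Choose positive $\tau_k$ with $\tau_1=s/(100\alpha\sqrt n)$ and $100C\sum_{k>j}\tau_k\le\tau_j$ for all $j$. With $u_k=x_k/\tau_k$ and $\kappa=h/6$, define

$$\Phi_i(x)=\sum_{k=1}^n\tau_k\Big[\kappa H\Big(\frac{u_k-\theta_{k,i}(y_{<k})}\kappa\Big)+\frac{H(u_k)}{100}\Big].$$

Since $|H'|\le1$, the Hessian form of $\Phi_i$ in $u$ is at least

$$\sum_j\Big(\frac{\tau_j}{100}-C\sum_{k>j}\tau_k\Big)H''(u_j)\xi_j^2\ge0.$$

Thus $\Phi_i$ is convex. Differentiation also gives

$$\Big|\frac{\partial\Phi_i}{\partial x_k}-\tanh\frac{u_k-\theta_{k,i}}\kappa\Big|\le0.02.\tag{12}$$

Put $\psi=M^{-1}\sum_i\nabla\Phi_i$. If $k$ is one-sided at $y$, then (12) and $\operatorname{artanh}'\ge1$ give

$$|\psi_k(x)|\ge0.99\tanh3-0.03>0.9.$$

Also, $\psi_k(x)x_k\ge0$ when $|u_k|\ge2$, and $|\psi_k(x)x_k|\le3\tau_1$ otherwise. Hence $\langle\psi(x),x\rangle\ge-3n\tau_1$.

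*(ii) The problem.* Draw the index $0$ with probability $1-q$, and each $i\in[M]$ with probability $q/M$. The observed mapping is $\alpha x$ for index $0$, and

$$\alpha x+\frac s{q\sqrt n}\nabla\Phi_i(x)$$

for index $i$. Let $\Omega$ be the finite set of mappings that can occur, with $F$ given by evaluation. Each value of $\Theta$ defines a law on $\Omega$, with

$$f(x)=\alpha x+s\psi(x)/\sqrt n.$$

By (12), the $L^p$ norm of $\sup_x\|F(x,\omega)-f(x)\|$ is at most $1.02s(q^{1/p-1}+1)\le\sigma$.

The point $x-f(x)/\alpha$ lies in $B(\sigma/\alpha)\subset S$, so $g(x)=\|f(x)\|^2/(2\alpha)$. If at least $n/2$ indices are one-sided, then

$$\|f(x)\|^2\ge0.405s^2-6\alpha s\sqrt n\,\tau_1\ge s^2/3.$$

In that case $g(x)\ge\sigma^2q^{2-2/p}/(54\alpha)$, which is at least the stated threshold.

*(iii) Probability.* Let $T$ be the set of nonzero indices drawn. The indices are independent of $\Theta$, and given them the observations depend only on $(\Theta_{k,i})_{i\in T}$. By Lemma 5, the threshold is reached with probability at least $\frac34\Pr\{|T|\le n/2\}$, averaged over $\Theta$.

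If $n\ge\ln(1/\delta)$, then $\mathrm E|T|\le n/8$, and this probability is at least $9/16>\delta$. Otherwise $\Pr\{T=\emptyset\}\ge e^{-2qN}\ge\delta^{1/4}$, and $\frac34\delta^{1/4}>\delta$. In both cases some value of $\Theta$ gives the required law. ∎

The problems in Theorem 4 satisfy the assumptions of Theorem 2. When $S$ is compact, they also satisfy those of [3, Theorem 6].

## 5 An Example

We finally show that tilting and regularizing the ordinary SAA is not enough under a variance bound.

**Example 1** Fix $N$, $\lambda\ge0$ and a random vector $z$ independent of the sample. Let $S=\Re^2$, and let $\tilde x$ solve

$$f_N(x)+\lambda x=z.$$

This covers the SAA of [3], where $\lambda=0$ and $z=0$, and the tilted SAA of [9]. Choose $b\in[0,1]$ such that $z_1-b\notin\mathbb Z/N$ almost surely. All but countably many $b$ qualify.

For $0<h<1/3$ and each integer $k$, let $s$ rise linearly from $k$ to $k+1$ on $[k,k+h]$ and stay constant on $[k+h,k+1]$. Let $\theta$ be continuous and 1-periodic, equal to $h^{-1/2}$ on $[0,h]$, zero on $[2h,1-h]$, and linear on the two remaining intervals of $[0,1]$. With $\omega$ uniform on $[0,1]$ and $\Lambda=\lambda+h^{-5}$, set

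$$F(x,\omega)=x+\begin{pmatrix}b+s(x_1/h-\omega)\\ \Lambda x_2-\theta(x_1/h-\omega)\end{pmatrix}.$$

The term $\theta(x_1/h-\omega)$ is $h^{-5/2}$-Lipschitz in $x_1$, so each $F(\cdot,\omega)$ is strongly monotone with modulus $1/2$. At every $x$, the two components have variances at most $1/4$ and $3$. Thus (8) holds with $p=2$ and $\sigma=2$, uniformly in $h$.

Put $u=\tilde x_1/h$. The first SAA equation is

$$(1+\lambda)hu+\frac1N\sum_{j=1}^Ns(u-\omega^j)=z_1-b,$$

which implies $|u|\le|z_1|+2$. If no $u-\omega^j$ lies in $\mathbb Z+[0,h]$, the average belongs to $\mathbb Z/N$, and so

$$\operatorname{dist}(z_1-b,\mathbb Z/N)\le(1+\lambda)h(|z_1|+2).$$

The probability of this inequality tends to zero with $h$. When it fails, $\bar\theta=N^{-1}\sum_j\theta(u-\omega^j)\ge1/(N\sqrt h)$. The second equation, $(1+\lambda+\Lambda)\tilde x_2=z_2+\bar\theta$, gives

$$\|f(\tilde x)\|\ge\tfrac12|z_2+\bar\theta|-3\sqrt h.$$

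Consequently $g(\tilde x)=\|f(\tilde x)\|^2/(2\alpha)\to\infty$ in probability as $h\to0$, for every fixed sample size.

## 6 Conclusions

For solvable problems with continuous monotone sample mappings, bounding the multipliers between sample blocks turns pointwise estimation of $f$ into a finite-sample guarantee for the true residual and gap. The price is a factor of order $n+\ln(1/\delta)$ in the sample size. Under a $p$th moment bound with $1<p\le2$, Theorem 4 shows that the resulting worst-case rate cannot be improved. Our bounds count observations rather than arithmetic operations, and the parameters require an upper bound on the noise level. The cost of solving (4) and a data-driven choice of $\varepsilon$ remain to be studied.
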